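# On the Regret of Sub-Sampling Strategies in Non-Parametric Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-sampling strategies explore without any model: an arm is pulled when its empirical mean beats that of an equally large sub-sample of the most pulled arm. Baudry, Kaufmann and Maillard (2020) asked for which distributions their random-block strategy has logarithmic regret. We answer with a necessary and sufficient integral test, for any number of arms with distinct expectations and with non-degenerate, light-tailed rewards bounded from below. We evaluate the test through the infima of Kullback-Leibler divergences that Barrier, Garivier and Stoltz (2023) introduced for best-arm identification. Ratios of these infima define an index $\Gamma$. Under a mild tail condition, the regret is logarithmic if $\Gamma>1$ and equals $T^{1-\Gamma+o(1)}$ otherwise. All results also hold for sub-sampling without replacement, which is thereby shown to be asymptotically optimal for Bernoulli, Poisson and Gaussian arms.

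## 1. Introduction and brief literature review

A bandit problem is a tuple $\underline\nu=(\nu_1,\dots,\nu_K)$ of $K\ge2$ distributions over $\mathbb R$, with expectations $\mu_1,\dots,\mu_K$. Successive pulls of arm $a$ return independent rewards $X_{a,1},X_{a,2},\dots$ with distribution $\nu_a$. The average of the first $n$ is $\overline X_{a,n}$.

*Throughout, we assume that $\mu_1>\dots>\mu_K$, that no $\nu_a$ is a Dirac mass, and that $\mathbb E[e^{s|X_{a,1}|}]<\infty$ for some $s>0$ and all $a$.*

Our strategies proceed in rounds. If $N_a(T)$ counts the pulls of arm $a$ in the first $T$ rounds, the regret is
$$R_T=\sum_{k=2}^K(\mu_1-\mu_k)\,\mathbb E[N_k(T)].$$
Measuring time in pulls changes $T$ by a factor of at most $K$, which affects none of our results.

**Sub-sampling strategies.** We study the strategies RB-SDA and WR-SDA of Baudry et al. (2020). A set of indices is *admissible* for RB-SDA if it consists of consecutive integers. For WR-SDA, every set is admissible.

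> **Algorithm: sub-sampling duelling strategy**
>
> In round 1, pull each arm once. In each later round, with $N_a$ the current number of pulls of arm $a$:
>
> 1. The leader $\ell$ is the arm with largest $N_a$. Ties go to the largest empirical mean, and are then broken arbitrarily.
> 2. For each $a\ne\ell$, draw a fresh uniform admissible subset of $\{1,\dots,N_\ell\}$ of size $N_a$. Arm $a$ wins its duel if $\overline X_{a,N_a}$ is at least the average of the $X_{\ell,i}$ over this subset.
> 3. Pull all winners. If there is none, pull the leader.

Tied duels go to the challenger, as in the balance function that Baudry et al. (2020) analyze. With the opposite convention, the regret is already linear for Bernoulli arms.

**Earlier approaches.** Three lines of work give sufficient conditions for logarithmic regret.

*First*, Baransi et al. (2014) introduced BESA, which coincides with WR-SDA when $K=2$. They analyzed it for two arms under a "balance" condition.

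*Second*, Chan (2020) combined deterministic sub-sampling with forced exploration. His strategy attains the bound of Lai and Robbins (1985) in every one-parameter exponential family, without knowing the family.

*Third*, Baudry et al. (2020) proved that RB-SDA has logarithmic regret, with no forced exploration, when the best arm satisfies a balance condition against every other arm. They deduced its optimality for Bernoulli, Poisson and Gaussian arms. Baudry et al. (2021) treat a last-block variant, and Baudry (2022) gives a unified account.

Baudry et al. (2020, end of Section 3) leave open the *characterization of the distributions for which RB-SDA has logarithmic regret*. They also leave WR-SDA unanalyzed, because their proof requires a "diversity" property that is only conjectured for it. Finally, they conjecture that their condition covers truncated Gaussian arms, and note that it fails for exponential arms. Poor behavior of sub-sampling has been observed on examples (Chan, 2020, Example 7), but we know of no earlier necessary and sufficient condition.

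**Content and outline of this article.** We address these questions with an idea of Barrier et al. (2023). They control the probability that two averages of equal size are in the wrong order through Cramér transforms evaluated on a grid, instead of gaps. Their exponent is an infimum of a *sum* of two transforms. In a sequence of duels, one average stays frozen while the other is redrawn, and the same approach leads to an infimum of a *ratio*.

Section 2 states the results, Section 3 proves the upper bound, and Section 4 proves the lower bounds. The remaining proofs are in the appendices.

## 2. Overview of the results

### 2.1. The key quantities: $\mathcal L_a$, $H$ and $\Gamma$

Let $m_a$ be the lower end of the support of $\nu_a$, and let $F_a$ be its distribution function. Set
$$p_{a,n}(x)=\mathbb P(\overline X_{a,n}\le x),\qquad \Lambda_a(\lambda)=\ln\mathbb E\big[e^{-\lambda X_{a,1}}\big],\qquad \mathcal L_a(x)=\sup_{\lambda\ge0}\{-\lambda x-\Lambda_a(\lambda)\}.$$
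Barrier et al. (2023, Section 3.2) identify $\mathcal L_a(x)$ with
$$\mathcal L^{\le}_{\inf}(x,\nu_a)=\inf\{\mathrm{KL}(\zeta,\nu_a):\ \zeta\in\mathcal D,\ \mathrm E(\zeta)\le x\}$$
when $\mathcal D$ consists of all distributions over $[0,1]$. They also show that $\mathcal L_1(\mu_k)=\mathrm{KL}(\nu_k,\nu_1)$ in a canonical one-parameter exponential family.

We use the following classical facts (Dembo and Zeitouni, 1998, Section 2.2). For every $x$,
$$p_{a,n}(x)\le e^{-n\mathcal L_a(x)}\qquad\text{and}\qquad \frac1n\ln p_{a,n}(x)\longrightarrow-\mathcal L_a(x).\tag{1}$$
The function $\mathcal L_a$ is non-increasing, right-continuous, and positive exactly on $(-\infty,\mu_a)$. It is infinite below $m_a$, and finite and continuous above $m_a$. If $m_a$ is finite, then $\mathcal L_a(m_a)=-\ln\nu_a\{m_a\}$, and for $x\in(m_a,\mu_a)$ the supremum is attained at some $\lambda>0$.

After $n$ pulls, arm $j$ needs about $1/p_{k,n}(\overline X_{j,n})$ duels to beat a leader $k$. For $j<k$, we therefore define, with $1/0=+\infty$,
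$$V_{jk}=\sup_{n\ge1}\frac1{p_{k,n}(\overline X_{j,n})},\qquad H_k(T)=\mathbb E\Big[T\wedge\min_{j<k}V_{jk}\Big]=\int_0^T\prod_{j<k}\mathbb P(V_{jk}>t)\,\mathrm dt,$$
and $H=H_2+\dots+H_K$. The function $H$ depends on $\underline\nu$ only, and not on the strategy. Finally, with $\inf\emptyset=+\infty$, let
$$\gamma_{jk}=\inf_{m_j<x<\mu_k}\frac{\mathcal L_j(x)}{\mathcal L_k(x)},\qquad \Gamma=\min_{2\le k\le K}\sum_{j<k}\gamma_{jk},\qquad A=\sum_{k=2}^K\frac{\mu_1-\mu_k}{\mathcal L_1(\mu_k)}.$$
In an exponential family, $A$ is the Lai-Robbins constant.

### 2.2. Statement of the results

All statements hold for both RB-SDA and WR-SDA. Our first main result is the characterization.

**Theorem 1.** *Assume that the rewards are bounded from below. There are $c,C>0$, depending on $\underline\nu$, such that*
$$c\,H(T)\ \le\ R_T\ \le\ (A+o(1))\ln T+C\,H(T).$$
*In particular, $R_T=O(\ln T)$ if and only if $H(T)=O(\ln T)$. If $H(T)=o(\ln T)$ and $\nu_k\ll\nu_1$ for all $k$, then $R_T\sim A\ln T$.*

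Our second main result evaluates $H$. We say that $\nu_a$ has a *regular lower tail* if $-\ln F_a(x)\sim\mathcal L_a(x)$ as $x\downarrow m_a$. This holds when $m_a$ is an atom, hence for all finitely supported distributions. It also holds when $F_a(x)\sim f\,(x-m_a)^\alpha$ with $f,\alpha>0$: use (1) in one direction and $\lambda=1/(x-m_a)$ in the other.

**Theorem 2.** *Assume that the rewards are bounded from below. Then $R_T\ge T^{1-\Gamma-o(1)}$, and logarithmic regret requires $\Lambda_1<\Lambda_2$ on $(0,\infty)$. If moreover $\nu_2,\dots,\nu_K$ have regular lower tails, then:*

- *when $\Gamma>1$, the function $H$ is bounded, so that $R_T\le(A+o(1))\ln T$;*
- *when $\Gamma\le1$, we have $R_T=T^{1-\Gamma+o(1)}$.*

Densities that are positive at a common lower end always give $\Gamma\le1$. For them, the critical case can be decided explicitly.

**Theorem 3.** *Assume that the rewards are nonnegative and that $F_a(x)\sim f_a\,x$ as $x\downarrow0$, with $0<f_a<\infty$, for all $a$. Then $R_T=O(\ln T)$ if and only if both of the following hold:*

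1. *$f_1<f_2$, and $\Lambda_1(\lambda)<\Lambda_2(\lambda)$ for all $\lambda>0$;*
2. *$\sum_{j<k}\gamma_{jk}>1$ for all $k\ge3$.*

### 2.3. Re-derivation and extension of existing bounds

**Corollary 4.** *Below, Gaussian arms share a common variance.*

1. *For Bernoulli, Poisson or Gaussian arms, $R_T\sim A\ln T$, so the Lai-Robbins bound is attained.*
2. *For Gaussian arms clipped to $[0,1]$, $R_T\sim A\ln T$.*
3. *For exponential arms, or Gaussian arms conditioned on $[0,1]$, the regret is logarithmic, but $\liminf R_T/\ln T>A$. The Lai-Robbins bound is not attained.*

Part 1 is due to Baudry et al. (2020) for RB-SDA, as is the upper bound $A\ln T$ under their balance condition. For WR-SDA, our proof bypasses the diversity property. Parts 2 and 3 give logarithmic regret under either meaning of "truncated Gaussian".

**Example (extra suboptimal arms can help).** Let $\nu_1=\mathrm{Ber}(1/2)$ and $\nu_2=\frac14\delta_0+\frac34\delta_{1/2}$. With $z=e^{-\lambda/2}$, the inequality $(1+z)^2\le1+3z$ reads $\Lambda_1(\lambda/2)\le\Lambda_2(\lambda)/2$. Thus $\mathcal L_1\ge\mathcal L_2/2$, with equality at $0$. Hence $\Gamma=1/2$ and $R_T=T^{1/2+o(1)}$.

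Now insert two Bernoulli arms with distinct parameters slightly below $1/2$. The sum attached to the worst arm becomes close to $3/2$, and $\gamma_{jk}>1$ between Bernoulli arms (Appendix B.3). The regret becomes logarithmic. Pairwise balance against the best arm is therefore not necessary.

### 2.4. Discussion of the scope and of the techniques

Theorem 1 does not cover tied expectations, Dirac masses, or rewards unbounded from below. When $\Gamma=1$ outside the setting of Theorem 3, the integral test has to be evaluated case by case. We do not treat forced exploration.

Reciprocal probabilities serve as waiting times in the analyses of Agrawal and Goyal (2013) and Kveton et al. (2019). Sums of infima of ratios of divergences appear in the regret tails of UCB strategies studied by Fan and Glynn (2021). The work here consists in bounding the cost of the duels from both sides by the same quantity. Losing even one factor of the sample size $n$ would break the equivalence in Theorem 1.

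## 3. Upper bound: sub-sampling strategies, with an improved analysis

From now on, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $x$, $t$ or $T$. Rewards that are bounded from below are taken to be nonnegative, since a common shift changes nothing.

Let $\delta_0$ be one third of the smallest difference between two expectations. By the Cramér-Chernoff bounds, there is $\kappa>0$ such that, for all $j<k$ and all $n$,
$$\mathcal L_j(\mu_k+\delta_0)\ge\kappa\qquad\text{and}\qquad 1-p_{k,n}(\mu_k+\delta_0)\le e^{-\kappa n}.$$
Fix $\delta\in(0,\delta_0)$ such that $\mu_k-\delta>m_k$ and $\mathcal L_k(\mu_k-\delta)<\kappa/2$ for all $k$. By (1), $p_{k,n}(\mu_k-\delta)\ge c\,e^{-\kappa n/2}$. For $j<k$, define
$$V_{jk,n}=\frac{\mathbb I\{\overline X_{j,n}\le\mu_k-\delta\}}{p_{k,n}(\overline X_{j,n})},\qquad V^*_{jk}=\sup_nV_{jk,n},\qquad W_{jk}=\sum_{n\ge1}\frac{n\,\mathbb I\{\mu_k-\delta<\overline X_{j,n}\le\mu_k+\delta_0\}}{p_{k,n}(\overline X_{j,n})}.$$
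These choices ensure that
$$\mathbb E[W_{jk}]\le C\sum_nn\,e^{-\kappa n/2}<\infty\qquad\text{and}\qquad V^*_{jk}\le V_{jk}\le V^*_{jk}+W_{jk}+C.\tag2$$

Given a leader $k$, a size $n$ and a threshold $x$, let $\pi_m$ be the fraction of admissible $n$-subsets of $\{1,\dots,m\}$ over which the rewards of arm $k$ average at most $x$. Given all rewards, $\pi_m$ is the probability that a challenger with $n$ pulls and empirical mean $x$ wins when $N_k=m$. Lemma 11 in Appendix A shows that
$$\mathbb P\Big(\sup_{m\ge n}\pi_m>u\Big)\le\frac{p_{k,n}(x)}u\qquad\text{for all }u>0.\tag3$$

### 3.1. Rounds with a suboptimal leader

Let $\rho\in[1,\infty]$ be the last round whose leader is not arm 1, with $\rho=1$ if there is none. Let $P_k$ be the total number of rounds in which $k$ leads and is pulled. Let $\sigma$ be the last $n$ such that $|\overline X_{a,n}-\mu_a|>\delta_0$ for some $a$, or $0$ if there is none. Light tails give $\mathbb E[\sigma]<\infty$.

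**Lemma 5.** *We have $\rho\le K\big(\sigma+1+\sum_{k\ge2}P_k\big)$.*

*Proof.* At least $r$ pulls precede round $r\ge2$, so its leader has at least $r/K$ pulls.

Suppose that the leader has $m>\sigma$ pulls. The $\overline X_{a,m}$ are then strictly ordered like the $\mu_a$. A challenger with $m$ pulls has a strictly smaller empirical mean than the leader, and loses. So the largest count increases only if the leader is pulled. Moreover, if this leader is arm 1, it remains the leader forever. A suboptimal leader thus never has more than $\sigma+1+\sum_{k\ge2}P_k$ pulls. ∎

For $j\ne k$, write $P_k=\sum_nP_{jk}(n)$, where $P_{jk}(n)$ counts the rounds in which $k$ leads, is pulled, and $N_j=n$. Let $\mathcal F_k$ be generated by the rewards of all arms other than $k$.

**Lemma 6.** *Let $x=\overline X_{j,n}$ and $p=p_{k,n}(x)$. Then $\mathbb E[P_{jk}(n)\mid\mathcal F_k]$ is at most:*

- *(a) $26n/p$, in all cases;*
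- *(b) $C/n^2$, if $j<k$ and $x>\mu_k+\delta_0$;*
- *(c) $C/p$, if the rewards are nonnegative and $x\le\mu_k-\delta$.*

**Lemma 7.** *If the rewards are nonnegative, then for all $j<k$ and all real $T\ge0$,*
$$\mathbb E\Big[T\wedge\sum_nV_{jk,n}\Big]\le C\,\mathbb E[T\wedge V_{jk}].$$

*Proof sketches.* A sample with an abnormally low average is low throughout. Two overlapping sub-samples are therefore rarely both low unless they almost coincide, which removes the factor $n$ in (c). For the same reason, a bounded number of ordinary rewards halves $V_{jk,n}$, so the sum in Lemma 7 behaves like its largest term. Complete proofs are in Appendix A.

### 3.2. Rounds with the optimal leader, and conclusion

**Lemma 8.** *For $k\ge2$, $\ \mathbb E[N_k(T)]\le\mathbb E[T\wedge\rho]+\big(1/\mathcal L_1(\mu_k)+o(1)\big)\ln T$.*

*Proof.* Fix $0<L<\mathcal L_1(\mu_k)$ and $\varepsilon>0$ such that $\mathcal L_1(\mu_k+\varepsilon)\ge L$. Let $n_T=\lceil(1+\varepsilon)\ln T/L\rceil$.

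After round $\rho$, arm $k$ is pulled only when it beats arm 1, and this happens at most once for each value $n$ of $N_k$. The values $n\le n_T$ contribute at most $n_T$ pulls. Those with $\overline X_{k,n}>\mu_k+\varepsilon$ contribute $O(1)$ in expectation.

Any other win requires a sub-sample of arm 1, of some size $n>n_T$, with average at most $\mu_k+\varepsilon$. By (1) and (3), the corresponding fractions satisfy $\mathbb E[\sup_m\pi_m]\le(1+nL)e^{-nL}$. These wins therefore contribute at most $T\sum_{n>n_T}(1+nL)e^{-nL}=o(1)$. Let $\varepsilon\to0$, and then $L\to\mathcal L_1(\mu_k)$. ∎

*Proof of the upper bound in Theorem 1.* Summing Lemma 6 over $n$ gives, for every $j<k$,
$$\mathbb E[P_k\mid\mathcal F_k]\le C\Big(1+W_{jk}+\sum_nV_{jk,n}\Big).$$
By Jensen's inequality and (2),
$$\mathbb E[T\wedge P_k]\le C+C\,\mathbb E\Big[T\wedge\min_{j<k}\sum_nV_{jk,n}\Big].$$
The arms $j$ are independent. We replace the sums by the $V_{jk}$ one at a time, conditioning on the other arms and applying Lemma 7. Since $H_k(T)\ge1$, this yields $\mathbb E[T\wedge P_k]\le C\,H_k(T)$. By Lemma 5,
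$$\mathbb E[T\wedge\rho]\le C\,H(T),\tag4$$
and Lemma 8 concludes. ∎

## 4. Lower bounds

### 4.1. A lower bound from suboptimal leaders

**Proposition 9.** *If the rewards are nonnegative, then for all $k\ge2$ and $0<t\le T$,*
$$\mathbb P\big(N_k(T)\ge ct\big)\ge c\prod_{j<k}\mathbb P(V^*_{jk}>t).$$

*Proof.* Let $y=\mu_k-3\delta/4$. We define one event $E_a$ for each arm.

**Step 1: arms $a\ge k$.** Let $E_k$ be the event that $\overline X_{k,m}>y$ for all $m$. For $a>k$, let $E_a$ be the event that $\overline X_{a,m}<y$ for all $m$. These events have positive probability, because a random walk with nonzero drift keeps the sign of its drift forever with positive probability.

**Step 2: arms $j<k$.** Almost surely, only finitely many $V_{jk,n}$ are nonzero. On $\{V^*_{jk}>t\}$, let $n_j$ be the *last* $n$ with $V_{jk,n}>t$. The event $\{n_j=n\}$ belongs to $\mathcal G_n=\sigma(\overline X_{j,m}:m\ge n)$. The averages form a nonnegative reverse martingale, so on this event Doob's inequality gives
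$$\mathbb P\Big(\max_{m\le n}\overline X_{j,m}\ge y\ \Big|\ \mathcal G_n\Big)\le\frac{\overline X_{j,n}}y\le\frac{\mu_k-\delta}y<1.$$
Let $E_j$ be the event that $V^*_{jk}>t$ and $\overline X_{j,m}<y$ for all $m\le n_j$. Summing over $n$ gives $\mathbb P(E_j)\ge c\,\mathbb P(V^*_{jk}>t)$.

**Step 3: arm $k$ keeps the lead.** On $\bigcap_aE_a$, arm $k$ leads as long as $N_j\le n_j$ for all $j<k$. Indeed, by induction on the rounds, any arm with as many pulls as $k$ has a smaller empirical mean, so it is not the leader and loses its duel.

Fix $\varepsilon\in(0,1)$. Let $B_j$ be the event that arm $j$, with $n_j$ pulls, beats the leader $k$ in one of the first $\lfloor\varepsilon t\rfloor$ rounds. On $E_j$ we have $p_{k,n_j}(\overline X_{j,n_j})<1/t$. By (3) with $u=1/(t\sqrt\varepsilon)$,
$$\mathbb P(B_j\mid\mathcal F_k)\le\sqrt\varepsilon+\varepsilon t\,u=2\sqrt\varepsilon.$$
Choose $\varepsilon$ such that $2K\sqrt\varepsilon\le\mathbb P(E_k)/2$. With probability at least $\frac12\prod_a\mathbb P(E_a)$, all the $E_a$ occur and none of the $B_j$ does. Arm $k$ then leads in rounds $2,\dots,\lfloor\varepsilon t\rfloor$, so that
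$$N_k(T)\ge\max\{1,\lfloor\varepsilon t\rfloor/K\}\ge\frac{\varepsilon t}{2K}.\qquad∎$$

Integrating over $t\in(0,T]$ and using (2) gives $H_k(T)\le C\,\mathbb E[N_k(T)]+C$. Since $N_k(T)\ge1$, this proves the lower bound $R_T\ge c\,H(T)$ of Theorem 1.

### 4.2. A lower bound from the optimal leader

**Proposition 10.** *Let $k\ge2$. If $\rho<\infty$ almost surely and $\nu_k\ll\nu_1$, then for every $\varepsilon\in(0,1)$,*
$$\mathbb P\big(N_k(T)\le(1-\varepsilon)\ln T/\mathcal L_1(\mu_k)\big)\longrightarrow0.$$

*Proof.* Absolute continuity ensures that $p_{1,n}(\overline X_{k,n})>0$ almost surely for all $n$. It also gives $\mu_k>m_1$, so $\mathcal L_1$ is finite and continuous at $\mu_k$. By (1) and the law of large numbers, $1/p_{1,n}(\overline X_{k,n})=e^{n\mathcal L_1(\mu_k)+o(n)}$ almost surely.

Let $n_T$ be the threshold in the statement. By Lemma 6(a), almost surely,
$$\sum_{n\le n_T}\mathbb E[P_{k1}(n)\mid\mathcal F_1]\le T^{1-\varepsilon+o(1)}.$$
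Hence $\sum_{n\le n_T}P_{k1}(n)=o(T)$ in probability. But if $T>\rho$ and $N_k(T)\le n_T$, this sum counts every pull of arm 1 in rounds $\rho+1,\dots,T$, and is thus at least $T/K-\rho$. ∎

If $H(T)=o(T)$, then $\rho<\infty$ almost surely by (4). Proposition 10 and the upper bound then give the last claim of Theorem 1.

## Content of the appendices

- Appendix A studies averages over sub-samples and proves Lemmas 6 and 7.
- Appendix B relates the tails of the $V_{jk}$ to the $\mathcal L_a$, and proves Theorems 2 and 3 and Corollary 4.

## Appendix A. Proofs for the upper bound (Section 3)

### A.1. Two lemmas on sub-samples

**Lemma 11.** *Let $g:\mathbb R^n\to\{0,1\}$ be measurable, and symmetric in the case of WR-SDA. Let $p=\mathbb E[g(X_{k,1},\dots,X_{k,n})]$. For $m\ge n$, let $g_m$ be the average of $g$ over the admissible $n$-subsets of $X_{k,1},\dots,X_{k,m}$. Then*
$$\mathbb P\Big(\sup_mg_m>u\Big)\le\frac pu\quad(u>0),\qquad \mathbb P(g_m\le u)\le\exp\Big(-\frac{m(p-u)^2}{6np}\Big)\quad(0<u\le p).$$

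*Proof.* For RB-SDA, the $g_m$ are running averages of a stationary sequence, and the first bound is the maximal ergodic theorem. For WR-SDA, they are $U$-statistics, which form a reverse martingale, and the first bound is Doob's inequality.

For the second bound we follow Hoeffding (1963, Section 5). In both cases, $g_m$ is a convex combination of averages of at least $i=\lceil m/(3n)\rceil$ independent Bernoulli variables with parameter $p$. For RB-SDA, group the blocks by their starting index modulo $n$. For WR-SDA, average over all choices of $\lfloor m/n\rfloor$ disjoint subsets.

By Jensen's inequality, the Laplace transform of $g_m$ is at most that of an average of exactly $i$ such variables. The Chernoff bound $\exp(-i(p-u)^2/(2p))$ therefore applies. ∎

**Lemma 12.** *Assume that the rewards are nonnegative. There are $\beta>0$ and $i_0\ge1$ with the following properties.*

*(a) Let $x\le\mu_k-\delta$, and let $S,S'$ be index sets of size $n$ with $|S\setminus S'|=i$. The probability that the rewards of arm $k$ average at most $x$ over both $S$ and $S'$ is at most $2e^{-\beta i}p_{k,n}(x)$.*

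*(b) If $i\ge i_0$, $x'\le\mu_k-\delta$ and $(n+i)x'\ge nx+i(\mu_k+\delta_0)$, then $p_{k,n+i}(x')\ge2p_{k,n}(x)$.*

*Proof.* Choose $B$ such that $\mathbb E[X_{k,1}\wedge B]\ge\mu_k-\delta/2$. Set $y=\mu_k-3\delta/4$ and $\beta=\delta^2/(8B^2)$. For an index set $D$, let $\overline X_D$ be the average of the rewards over $D$, and let $\widetilde X_D$ be the average of the rewards truncated at $B$.

Let $D\subseteq S$ with $|D|=i\ge1$. Given the unordered rewards in $S$, those in $D$ are drawn from them without replacement. Hoeffding's inequality holds for such samples (Hoeffding, 1963, Section 6). Since $\widetilde X_S\le\overline X_S$, it gives, for $x\le\mu_k-\delta$,
$$\mathbb P\big(\overline X_S\le x,\ \widetilde X_D>y\big)\le e^{-\beta i}\,p_{k,|S|}(x).\tag5$$

(a) The case $i=0$ is trivial. Otherwise take $D=S\setminus S'$. By independence and Hoeffding's inequality, $\mathbb P(\overline X_{S'}\le x,\ \widetilde X_D\le y)\le e^{-\beta i}p_{k,n}(x)$. Add this to (5).

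(b) Take $S=\{1,\dots,n+i\}$, and let $D$ consist of its last $i$ indices. For large $i$, the event $\{\widetilde X_D>y,\ \overline X_D\le\mu_k+\delta_0\}$ has probability at least $1/2$. Together with the independent event $\{\overline X_{k,n}\le x\}$, it implies $\overline X_S\le x'$. By (5), $p_{k,n}(x)/2\le e^{-\beta i}p_{k,n+i}(x')$. It remains to take $i_0$ large enough that $e^{-\beta i_0}\le1/4$. ∎

### A.2. Proof of Lemma 6

We work conditionally on $\mathcal F_k$ and may assume $p>0$. The rounds counted by $P_{jk}(n)$ have distinct values $m\ge n$ of $N_k$, and arm $j$ loses in each of them.

Given all rewards, a duel with $\pi_m\ge u$ is won with probability at least $u$, and one win makes $N_j$ exceed $n$. The expected number of such duels that are lost is thus at most $1/u-1$. Hence, for $u\in(0,1]$,
$$\mathbb E[P_{jk}(n)]\le\sum_{m\ge n}\mathbb P(\pi_m<u)+\frac1u-1.\tag6$$

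**Part (a).** Take $u=p/2$. By Lemma 11, the sum is at most $\sum_{m\ge1}e^{-mp/(24n)}\le24n/p$.

**Part (b).** Here $q=1-p\le e^{-\kappa n}$. Part (a) handles any finite number of values of $n$, so we assume $n\ge2$ and $q\le v/2$, where $v=n^{-2}$. Take $u=1-v$. By Markov's inequality and Lemma 11,
$$\mathbb P(\pi_m<u)\le\min\big\{q/v,\ e^{-mv^2/(24n)}\big\}\le\sqrt{q/v}\;e^{-mv^2/(48n)}.$$
The right-hand side of (6) is therefore at most $48n^6e^{-\kappa n/2}+2n^{-2}$.

**Part (c).** We first show that
$$\mathrm{Var}(\pi_m)\le Cp/m\qquad\text{for }m\ge Cn.\tag7$$
Let $O$ be the size of the intersection of two independent uniform admissible subsets. Disjoint subsets have independent averages, so Lemma 12(a) gives
$$\mathrm{Var}(\pi_m)\le2p\,\mathbb E\big[e^{-\beta(n-O)}\,\mathbb I\{O\ge1\}\big].$$
For RB-SDA, each nonzero value of $O$ has probability at most $2/(m-n+1)$, which proves (7).

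For WR-SDA, $O$ is hypergeometric. Comparison with a binomial variable (Hoeffding, 1963, Section 6) gives $\mathbb E[e^{\beta O}]\le e^z$, where $z=(e^\beta-1)n^2/m$. For $m\ge Cn$ we have $z\le\beta n/2$. Since $e^{\beta O}\,\mathbb I\{O\ge1\}\le C(e^{\beta O}-1)$, the expectation in the display is at most
$$Ce^{-\beta n}ze^z\le Cn^2e^{-\beta n/2}/m\le C/m.$$
This proves (7) in both cases.

By (1), $1/p\ge e^{n\mathcal L_k(\mu_k-\delta)}\ge cn$. We may thus choose an integer $n'$, with $n\le n'\le C/p$, for which (7) gives $\mathrm{Var}(\pi_{n'})\le p^2/8$. By Chebyshev's inequality, the function $g=\mathbb I\{\pi_{n'}\ge p/2\}$ of $n'$ rewards has expectation at least $1/2$.

For $m\ge2n'$, consider the average of $\pi_{n'}$ over the admissible $n'$-subsets of $\{1,\dots,m\}$. For WR-SDA, it equals $\pi_m$. For RB-SDA, it is at most $2\pi_m$, because there are at least $m/2$ blocks of length $n'$, and each block of length $n$ lies in at most $n'-n+1$ of them. In both cases $\pi_m\ge p\,g_m/4$. Lemma 11, applied with size $n'$, gives
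$$\mathbb P(\pi_m<p/16)\le\mathbb P(g_m\le1/4)\le e^{-m/(48n')}.$$
With $u=p/16$, the right-hand side of (6) is at most $50n'+16/p\le C/p$. ∎

### A.3. Proof of Lemma 7

Fix $s>0$, and let $\tau$ be the first $n$ with $V_{jk,n}\in(s,2s]$. Suppose that $i\ge i_0$ and that $X_{j,\tau+1},\dots,X_{j,\tau+i}$ average at least $\mu_k+\delta_0$. By Lemma 12(b), $V_{jk,\tau+i}\le V_{jk,\tau}/2\le s$. The strong Markov property therefore gives
$$\mathbb E\big[\#\{n:V_{jk,n}\in(s,2s]\}\big]\le\mathbb P(\tau<\infty)\Big(i_0+\sum_{i\ge1}e^{-\kappa i}\Big)\le C\,\mathbb P(V_{jk}>s).$$
With $s_l=2^{-l}T$, it follows that
$$\mathbb E\Big[T\wedge\sum_nV_{jk,n}\Big]\le T\,\mathbb P(V_{jk}>T)+C\sum_{l\ge1}s_l\,\mathbb P(V_{jk}>s_l)\le C\int_0^T\mathbb P(V_{jk}>t)\,\mathrm dt.\qquad∎$$

## Appendix B. Rewriting of $H$ in terms of the $\mathcal L_a$

### B.1. Tails of $V_{jk}$, and proof of Theorem 2

**Lemma 13.** *Assume that the rewards are nonnegative, and let $j<k$. As $t\to\infty$:*

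- *(a) if $\gamma_{jk}<\infty$, then $\mathbb P(V_{jk}>t)\ge t^{-\gamma_{jk}-o(1)}$;*
- *(b) if $\nu_k$ has a regular lower tail and $0<\theta<\gamma_{jk}$, then $\mathbb P(V_{jk}>t)=O(t^{-\theta})$;*
- *(c) if $\Lambda_j(\theta\lambda)\ge\theta\Lambda_k(\lambda)$ for some $\theta,\lambda>0$, then $t^\theta\,\mathbb P(V_{jk}>t)\to\infty$.*

*Proof.* (a) Let $m_j<x<\mu_k$. If $\mathcal L_k(x)=\infty$, then $\mathbb P(V_{jk}=\infty)\ge F_j(x)>0$. Otherwise take $n=\lfloor\ln t/\mathcal L_k(x)\rfloor+1$. By (1), the event $\{\overline X_{j,n}\le x\}$ implies $V_{jk}>t$, and it has probability $t^{-\mathcal L_j(x)/\mathcal L_k(x)-o(1)}$. Take the infimum over $x$.

(b) We claim that for every $\varepsilon>0$ there is $C$ such that
$$1/p_{k,n}(x)\le C\exp\big(n(1+\varepsilon)\mathcal L_k(x)+\varepsilon n\big)\qquad\text{for all }n\text{ and }x.\tag8$$
For $x$ below some $x_0\in(m_k,\mu_k)$, this follows from $p_{k,n}(x)\ge F_k(x)^n$ and regularity. On $[x_0,\mu_k]$, choose a finite grid, containing both endpoints, along which $\mathcal L_k$ varies by steps of at most $\varepsilon/2$. Apply (1) at each grid point. The monotonicity of $p_{k,n}$ then gives (8) for all $x\ge x_0$.

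Fix $\theta'\in(\theta,\gamma_{jk})$. By right-continuity, $\mathcal L_j\ge\theta'\mathcal L_k$ on all of $\mathbb R$. Fix $\eta\in(0,1)$ such that $\theta<(1-\eta)\theta'$. Then take $\varepsilon$ such that $\theta(1+\varepsilon)\le(1-\eta)\theta'$ and $\theta\varepsilon<\eta\kappa/2$.

Let $\xi_n=n\mathcal L_j(\overline X_{j,n})$. By (1), $\mathbb P(\xi_n>u)\le e^{-u}$ for $u\ge0$. Also, $\xi_n\ge\kappa n$ when $\overline X_{j,n}\le\mu_k$. By (8),
$$\mathbb E\Big[\frac{\mathbb I\{\overline X_{j,n}\le\mu_k\}}{p_{k,n}(\overline X_{j,n})^\theta}\Big]\le Ce^{(\theta\varepsilon-\eta\kappa/2)n}\,\mathbb E\big[e^{(1-\eta/2)\xi_n}\big]\le\frac{2C}\eta\,e^{(\theta\varepsilon-\eta\kappa/2)n}.$$
This is summable in $n$. Since $\inf_np_{k,n}(\mu_k)>0$ by the central limit theorem, we get $\mathbb E[V_{jk}^\theta]<\infty$. Markov's inequality concludes.

(c) Tilt $\nu_k$ by $e^{-\lambda x}$, and let $\widetilde S_n$ be a sum of $n$ independent variables with the tilted law. By the Berry-Esseen theorem, $\widetilde S_n$ falls in any unit interval with probability at most $C/\sqrt n$. Hence, uniformly in $x$,
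$$p_{k,n}(x)=e^{n\lambda x+n\Lambda_k(\lambda)}\,\mathbb E\big[e^{-\lambda(nx-\widetilde S_n)}\,\mathbb I\{\widetilde S_n\le nx\}\big]\le\frac C{\sqrt n}\,e^{n\lambda x+n\Lambda_k(\lambda)}.$$
Set $M_n=\exp\big(-n\lambda\overline X_{j,n}-n\Lambda_j(\theta\lambda)/\theta\big)$. The assumption gives $V_{jk}\ge c\sqrt n\,M_n$ for all $n$.

We now use the classical Cramér-Lundberg argument. The process $M_n^\theta$ is a product of i.i.d. non-constant variables with mean one, so it is a martingale that tends to $0$. As the rewards are nonnegative, $M_{n+1}\le DM_n$ for a constant $D>1$.

For $u>1$, let $\tau$ be the first $n$ with $M_n\ge u$. Optional stopping gives $\mathbb P(\tau<\infty)\ge(Du)^{-\theta}$, and $\tau\ge\ln u/\ln D$. Therefore
$$\mathbb P\big(V_{jk}\ge c\,u\sqrt{\ln u}\big)\ge(Du)^{-\theta}.$$
Taking $u=t/L$ gives $\liminf t^\theta\,\mathbb P(V_{jk}>t)\ge(L/D)^\theta$ for every $L>0$. ∎

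*Proof of Theorem 2.* Since $H_k(T)\ge T\prod_{j<k}\mathbb P(V_{jk}>T)$, part (a) gives $H(T)\ge T^{1-\Gamma-o(1)}$. If $\Lambda_1(\lambda)\ge\Lambda_2(\lambda)$ for some $\lambda>0$, part (c) with $\theta=1$ gives $H_2(T)/\ln T\to\infty$.

With regular lower tails, part (b) gives $\prod_{j<k}\mathbb P(V_{jk}>t)=O(t^{-\theta})$ for every $\theta<\sum_{j<k}\gamma_{jk}$. So $H_k$ is bounded when this sum exceeds $1$, and $H(T)\le T^{1-\Gamma+o(1)}$ when $\Gamma\le1$. Theorem 1 transfers all these bounds to $R_T$. ∎

### B.2. Proof of Theorem 3

All lower tails are regular here. Each ratio $\mathcal L_j/\mathcal L_k$ with $j<k$ is continuous and positive on $(0,\mu_k)$, tends to $1$ at $0$, and tends to $\infty$ at $\mu_k$. Hence $0<\gamma_{jk}\le1$, and the infimum is attained whenever $\gamma_{jk}<1$. We will also use that convolution preserves inequalities between distribution functions of measures.

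**Step 1: sufficiency.** By condition 2 and the proof of Theorem 2, $H_k$ is bounded for $k\ge3$. For $k=2$, we show that there is $\omega<1$ such that
$$p_{1,n}(x)\le C\omega^n\,p_{2,n}(x)\qquad\text{for all }n\text{ and all }x\le\mu_2.\tag9$$
This is essentially condition (C3) of Chan (2020).

*Small $x$.* Since $f_1<f_2$, there are $b>0$ and $\alpha<1$ such that $F_1\le\alpha F_2$ on $[0,b]$. Split $\nu_1$ into its restrictions to $[0,b]$ and to $(b,\infty)$. Their distribution functions are everywhere at most $\alpha F_2$ and $F_2/F_2(b)$, respectively.

If $\overline X_{1,n}\le x\le x_0$, then at most $nx_0/b$ rewards exceed $b$. Expanding the convolution gives, for every $s\in(0,1)$,
$$p_{1,n}(x)\le p_{2,n}(x)\sum_{i\le nx_0/b}\binom ni\frac{\alpha^{n-i}}{F_2(b)^i}\le p_{2,n}(x)\Big(s^{-x_0/b}\big(\alpha+s/F_2(b)\big)\Big)^n.$$
Choosing $s$ small, and then $x_0\in(0,\mu_2)$ small, proves (9) for $x\le x_0$.

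*Remaining $x$.* For $x\in[x_0,\mu_2)$, let $\lambda>0$ attain $\mathcal L_2(x)$. Then
$$\mathcal L_1(x)\ge-\lambda x-\Lambda_1(\lambda)>-\lambda x-\Lambda_2(\lambda)=\mathcal L_2(x).\tag{10}$$
Also $\mathcal L_1(\mu_2)>0=\mathcal L_2(\mu_2)$. By continuity, $\mathcal L_1\ge\mathcal L_2+3\varepsilon$ on $[x_0,\mu_2]$ for some $\varepsilon>0$.

Choose a finite grid of this interval along which $\mathcal L_2$ varies by steps of at most $\varepsilon$. Let $x'$ be the largest grid point not exceeding $x$. By (1),
$$p_{1,n}(x)\le e^{-n(\mathcal L_2(x')+2\varepsilon)}\le Ce^{-\varepsilon n}p_{2,n}(x')\le Ce^{-\varepsilon n}p_{2,n}(x).$$
This proves (9).

For large $t$ and every $n$, the set $\{x:p_{2,n}(x)<1/t\}$ is a half-line contained in $(-\infty,\mu_2)$. By (9), it contains $\overline X_{1,n}$ with probability at most $C\omega^n/t$. Hence $\mathbb P(V_{12}>t)\le C/t$ and $H_2(T)=O(\ln T)$.

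**Step 2: necessity of condition 1.** The inequality $\Lambda_1<\Lambda_2$ is necessary by Theorem 2. Suppose now that $f_1\ge f_2$.

For fixed $n$, we have $p_{a,n}(x)\sim(f_anx)^n/n!$ as $x\downarrow0$. Consequently, whatever the values of $f_1$ and $f_2$,
$$\mathbb P(V_{12,n}>t)\sim\frac{(f_1/f_2)^n}t.\tag{11}$$
For $n<n'$, the event $\{V_{12,n'}>t\}$ forces $X_{1,n'}$ below a threshold that tends to $0$ as $t\to\infty$. This reward is independent of $V_{12,n}$, so $\mathbb P(V_{12,n}>t,\ V_{12,n'}>t)=o(1/t)$.

Bonferroni's inequality then gives $\liminf t\,\mathbb P(V_{12}>t)\ge N$ for every $N$. Hence $H_2(T)/\ln T\to\infty$.

**Step 3: necessity of condition 2.** Let $k\ge3$. If $\sum_{j<k}\gamma_{jk}<1$, the regret is polynomial by Theorem 2.

Suppose that the sum equals $1$. It has at least two positive terms, so each $\gamma_{jk}$ is smaller than $1$ and is attained at some $x\in(0,\mu_k)$. Let $\lambda>0$ attain $\mathcal L_k(x)$. Then
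$$-\gamma_{jk}\lambda x-\gamma_{jk}\Lambda_k(\lambda)=\mathcal L_j(x)\ge-\gamma_{jk}\lambda x-\Lambda_j(\gamma_{jk}\lambda).$$
Lemma 13(c) thus applies with $\theta=\gamma_{jk}$. Multiplying over $j$ gives $t\prod_{j<k}\mathbb P(V_{jk}>t)\to\infty$, so that $H_k(T)/\ln T\to\infty$. Theorem 1 concludes. ∎

### B.3. Proof of Corollary 4

In all the cases listed, the arms are mutually absolutely continuous. Also, $\nu_1$ strictly dominates each $\nu_k$ in the stochastic order, so $\Lambda_1<\Lambda_k$ on $(0,\infty)$.

**Bernoulli, Poisson and clipped Gaussian arms.** Here $0<\nu_1\{0\}<\nu_k\{0\}$, so $\mathcal L_1(0)>\mathcal L_k(0)$. The argument of (10) extends this strict inequality to $[0,\mu_k]$, where both functions are continuous. Hence $\gamma_{1k}>1$ for all $k$, and Theorems 2 and 1 give $R_T\sim A\ln T$.

**Gaussian arms.** Normalize the variance to $1$ and set $d=\mu_1-\mu_k$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Since $\varphi(z)/\Phi(z)\le1+|z|$ for $z\le0$,
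$$\mathbb E[V_{1k,n}]\le\int_{-\infty}^0\frac{\varphi(z-d\sqrt n)}{\Phi(z)}\,\mathrm dz\le e^{-nd^2/2}\int_{-\infty}^0(1+|z|)e^{dz}\,\mathrm dz.$$
Lemma 6(a)–(b), Lemmas 5 and 8, and Proposition 10 do not need a lower bound on the rewards. The first of these gives
$$\mathbb E[P_k]\le C+C\sum_nn\,\mathbb E[V_{1k,n}]<\infty.$$
The others then give $\mathbb E[\rho]<\infty$ and $R_T\sim A\ln T$.

**Exponential and conditioned Gaussian arms.** Here $\nu_1$ is the tilt of $\nu_k$ by $e^{sx}$ for some $s>0$, so $f_1=f_k/\mathbb E[e^{sX_{k,1}}]<f_k$. Moreover, $\gamma_{1k}\ge1$, and $\gamma_{2k}>0$ for $k\ge3$. The regret is therefore logarithmic by Theorem 3.

By Theorem 1 and (4), Proposition 10 applies to every suboptimal arm. In addition, Proposition 9 and (11) with $n=1$ give $\mathbb P(N_2(T)\ge u)\ge c/u$ for $(\ln T)^2\le u\le cT$ and large $T$. The two bounds concern disjoint ranges of $u$ in $\mathbb E[N_2(T)]=\int_0^\infty\mathbb P(N_2(T)\ge u)\,\mathrm du$, so they add up. Hence $R_T\ge(A+c-o(1))\ln T$. ∎
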